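# When Can an Average Reward Critic Be Unbiased? An Exact Estimator and the Optimal Price of Bias Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp analyses of average reward actor-critic methods are governed by the bias $\|\mathbb E[\hat\xi]-\xi^*\|$ of a linear critic trained on one Markovian trajectory. We determine how small this bias can be made. If the features represent the value function, we construct an *exactly unbiased* critic. Its mean squared error is $\mathcal O(1/n)$ whatever the mixing time $t_{\mathrm{mix}}$, which it never uses, and it stops by itself after $\mathcal O(n+t_{\mathrm{mix}}\log t_{\mathrm{mix}})$ transitions on average. If any misspecification is allowed, however small, no critic based on features and rewards is unbiased with finite variance and finite expected length. For general features, the least mean squared error attainable with $n$ expected transitions and bias $\delta$ is
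$$\Theta\Big(\frac{t_{\mathrm{mix}}}{n}\log^2\Big(2+\frac{t_{\mathrm{mix}}\log(1/\delta)}{n}\Big)\Big).$$
The lower bounds allow nonlinear estimators and adaptive stopping. They also show that the squared logarithmic overhead of Multi-level Monte Carlo on Markovian data cannot be reduced.

## 1 Introduction

In average reward Reinforcement Learning (RL), an agent follows one unending trajectory and is judged by its long-run reward. Actor-critic methods handle large state spaces by fitting a critic $\hat\xi$, which estimates the average reward and the coefficients of a linear value function. The trajectory starts from an arbitrary state and its samples are dependent. Both facts bias the critic.

Ganesh, Mondal and Aggarwal [1] showed why this bias matters. The actor averages out the critic's fluctuations, so its first-order loss depends on $\|\mathbb E[\hat\xi]-\xi^*\|$, where $\xi^*$ is the Temporal Difference (TD) solution. Using Multi-level Monte Carlo (MLMC), they obtained bias and mean squared error (MSE) of order $\tilde{\mathcal O}(t_{\mathrm{mix}}/n)$ from $n$ expected transitions. Their parameters do not involve $t_{\mathrm{mix}}$, although the guarantee requires $n$ to be large compared with it. This leads us to ask:

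> *Can a critic trained on a single trajectory, with unknown mixing time, have no bias at all? When it cannot, what does a bias of $\delta$ cost?*

| Critic | Features | Bias | MSE | Expected length |
|---|---|---|---|---|
| MLMC critic [1, Thm. 4]† | General | $\tilde{\mathcal O}(t_{\mathrm{mix}}/n)$ | $\tilde{\mathcal O}(t_{\mathrm{mix}}/n)$ | $n$ |
| **Theorem 1** | Realizable | $0$ | $\mathcal O(1/n)$ | $\mathcal O(n+t_{\mathrm{mix}}\log t_{\mathrm{mix}})$ |
| **Theorem 2** (any critic) | Nearly realizable | $0$ | $\infty$ | finite |
| **Theorem 3** (optimal) | General | $\delta$ | $\Theta\big(\frac{t_{\mathrm{mix}}}n\log^2(2+\frac{t_{\mathrm{mix}}}n\log\frac1\delta)\big)$ | $n$ |

*Table 1. Worst-case guarantees, with the conditioning constant $\lambda$ fixed. †For sufficiently large $n$.*

**Our Contribution:** The answer depends on whether the critic approximation error $\epsilon_{\mathrm{app}}$ vanishes.

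- When $\epsilon_{\mathrm{app}}=0$, Theorem 1 gives an exactly unbiased critic whose accuracy is chosen in advance. The mixing time affects only its running time.
- Theorem 2 shows that this is impossible once any positive misspecification must be tolerated. It also proves that the cost–variance product of the MLMC estimator in [1] has the optimal order.
- Theorem 3 gives the optimal trade-off between bias, MSE and expected length. A bias of $e^{-n/t_{\mathrm{mix}}}$ costs only a constant factor in MSE. Beyond that point, the price grows like $(\log\log(1/\delta))^2$.
- Corollary 1 gives a natural actor-critic that reaches a prescribed accuracy without any bound on the mixing time.

**Related works:** We discuss three lines of work.

**Bias of Markovian TD:** Constant-stepsize TD has a nonvanishing bias, which extrapolation reduces to a higher power of the stepsize [2, 3]. The asymptotic bias vanishes for realizable features if next states come from a separate simulator [4]. Skipping samples reduces the bias when the mixing time is known [5, 6], and MLMC avoids that requirement [1, 7, 8, 9]. To our knowledge, no earlier single-trajectory linear critic is exactly unbiased, and the optimal trade-off was not known. Naskar et al. [9] showed that the policy assumptions of [1], imposed at every parameter, already make the initial policy near-optimal. We use none of those assumptions.

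**Unbiased simulation:** Stationary means can be estimated without bias when copies of the chain can be coupled [10, 11], which an agent on one trajectory cannot do. A squared logarithm is familiar from upper bounds for MLMC in its borderline regime [12], where randomized truncation fails to give both finite cost and finite variance [13]. Those statements concern particular constructions. Ours concern all estimators, and build on the van Trees inequality [14].

**Sequential estimation:** Stopping rules give fixed-accuracy estimators for autoregressions [15, 16], including exactly unbiased ones in the scalar case [15]. Our recursion combines the predictable weights of Deshpande et al. [17] with the random termination of the Neumann–Ulam method [18]. The new ingredient is a block-length rule that bounds the variance on every chain.

## 2 Setup

Fix a policy in a Markov decision process with countable state and action spaces and rewards in $[0,1]$. Let $P$ be the induced kernel on states and $z_t=(s_t,a_t,s_{t+1})$. The initial distribution is arbitrary.

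**Assumption 1.** The chain is irreducible and aperiodic with stationary distribution $d$, and
$$t_{\mathrm{mix}}:=\min\{t\ge1:\ \sup_s\|P^t(s,\cdot)-d\|_{\mathrm{TV}}\le1/4\}<\infty .$$

Let $J$ be the average reward and $V$ the differential value function, so that $V(s)=\mathbb E[r(s,a)\mid s]-J+PV(s)$. Features $\phi(s)\in\mathbb R^m$ satisfy $\|\phi(s)\|\le1$. For $z=(s,a,s')$, put
$$
\hat A(z)=\frac14\begin{bmatrix}1\\ \phi(s)\end{bmatrix}\begin{bmatrix}1\\ \phi(s)-\phi(s')\end{bmatrix}^{\top},\qquad 
\hat b(z)=\frac{r(s,a)}4\begin{bmatrix}1\\ \phi(s)\end{bmatrix}.
$$
Then $\|\hat A(z)\|_F\le1$ and $\|\hat b(z)\|\le1$. Let $A,b$ be their stationary means. The target is the solution $\xi^*=(J,\zeta^*)$ of $A\xi=b$.

This is the target of [1], since $\phi(s)-\phi(s')$ has stationary mean zero. Unlike [1], we keep the full TD error in the first row, as in differential TD [19].

An *instance* consists of the chain, rewards, features and initial distribution. A *critic* reads the triples $(\phi(s_t),r(s_t,a_t),\phi(s_{t+1}))$ in order and may use independent randomness. It stops after $N$ transitions and outputs $\hat\xi=(\hat\eta,\hat\zeta)$. Its *bias* is $\|\mathbb E\hat\xi-\xi^*\|$, its *MSE* is $\mathbb E\|\hat\xi-\xi^*\|^2$, and its *expected length* is $\mathbb EN$.

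Matrix norms without a subscript are operator norms. Unless stated otherwise, $c,C>0$ and the constants in $\mathcal O(\cdot)$ are universal.

## 3 Proposed Algorithms

Both algorithms take a bound $\kappa\ge\|A^{-1}\|$. They maintain an estimate $\hat\xi$, initially $0$, and a matrix $R$, initially $I$. The vector $R\xi^*$ is the part of the target that remains to be estimated.

Each round begins with a **pilot** of some length $\ell$. The pilot averages $\hat A$ over $\ell$ new transitions to get $\tilde A$. It returns $G=\tilde A^{-1}$ if this inverse exists and has norm at most $2\kappa$, and $G=0$ otherwise. The round then forms a pair $(\bar A,\bar b)$ from further transitions and applies
$$
\hat\xi\leftarrow\hat\xi+RG\bar b,\qquad R\leftarrow R(I-G\bar A).\tag{1}
$$

**Algorithm 1 (Sequential critic).** *Input:* $\kappa$ and an integer $n\ge\ell_0:=\lceil32\kappa\rceil$. Set $\ell=n$ and repeat:

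1. Run a pilot of length $\ell$. If $G=0$, the round *fails*; go to Step 4.
2. Read up to $\ell$ new transitions, keeping the running sum of $\hat A(z_t)-\tilde A$. As soon as its Frobenius norm exceeds $\ell/(16\kappa)$, stop reading; the round *fails*.
3. Apply (1) with $\bar A=\ell^{-1}\sum\hat A(z_t)$ and $\bar b=\ell^{-1}\sum\hat b(z_t)$, summing over all transitions read in Step 2.
4. If the round failed, set $\ell\leftarrow2\ell$. Otherwise set $\ell\leftarrow\max\{\lceil\ell/2\rceil,\ell_0\}$.
5. If $\|R\|\le1/n$, toss a coin. With probability $1/10$, output $\hat\xi$ and stop. With probability $9/10$, set $R\leftarrow\frac{10}9R$.

The data of a failed round are kept, and are still divided by $\ell$. The weight of each transition is therefore fixed before that transition is seen.

**Algorithm 2 (Multi-level critic).** *Input:* $\kappa$ and integers $n,\Lambda\ge1$. Put $T_{\max}=2^{\Lambda-1}n$ and repeat:

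1. Run a pilot of length $n$.
2. Draw $Q$ with $\Pr(Q=j)=p_j:=2^{-j}/\Lambda$ for $1\le j<\Lambda$, and $Q=0$ otherwise. Read $2^{Q+1}n$ new transitions, numbered from $0$.
3. Let $g^j$ be the average of $(\hat A,\hat b)$ over the indices in $[2^jn,2^{j+1}n)$. Apply (1) with
$$(\bar A,\bar b)=g^0+\mathbf 1\{Q\ge1\}\,(g^Q-g^{Q-1})/p_Q .$$
4. With probability $1/2$, output $\hat\xi$ and stop. Otherwise set $R\leftarrow2R$.

Both algorithms use $\mathcal O(m^2)$ operations per transition and $\mathcal O(m^3)$ per round.

## 4 Main Results

We use Assumption 3 of [1].

**Assumption 2.** There is a known $\lambda>0$ such that, at stationarity, $\zeta^\top\mathbb E[\phi(s)(\phi(s)-\phi(s'))^\top]\zeta\ge\lambda\|\zeta\|^2$ for all $\zeta$.

Inverting the block triangular matrix $A$ gives $\|A^{-1}\|\le\kappa:=4+6/\lambda$. Define
$$e(z)=\hat b(z)-\hat A(z)\xi^*,\qquad \sigma=\sup_z\|e(z)\| .$$
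Then $\|\xi^*\|\le\kappa$ and $\sigma\le2\kappa$. We measure misspecification by
$$
\epsilon_{\mathrm{app}}=\tfrac12\min_{u\in\mathbb R}\mathbb E_{d}\big(V-\phi^\top\zeta^*-u\big)^2,\qquad 
\epsilon_\infty=\min_{u\in\mathbb R}\sup_s\big|V(s)-\phi(s)^\top\zeta^*-u\big| .
$$
The first quantity is the error of [1] with additive constants ignored. We have $\epsilon_{\mathrm{app}}\le\epsilon_\infty^2/2$, and by irreducibility the two vanish together. In that case we call the features *realizable*.

**Theorem 1.** *Under Assumptions 1–2, Algorithm 1 has $\mathbb EN=\mathcal O\big(n+\kappa^2t_{\mathrm{mix}}\log(\kappa t_{\mathrm{mix}})\big)$. If $\epsilon_{\mathrm{app}}=0$, then*
$$
\mathbb E[\hat\xi]=\xi^*,\qquad \big(\mathbb E\|\hat\xi-\xi^*\|^2\big)^{1/2}\le\frac{11\kappa\sigma}{\sqrt n}+\frac{2\|\xi^*\|}{n}.
$$
*In general, the bias is at most $B=C\kappa\epsilon_\infty\sqrt{1+\kappa^2t_{\mathrm{mix}}/n}$, and the second bound holds with $B$ added.*

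No relation between $n$ and $t_{\mathrm{mix}}$ is required. An unbounded $N$ is unavoidable. To see this, take states $\pm1$ with flip probability $p\in[\frac14,\frac12]$, $\phi(s)=s$ and $r=(1+s)/2$. The features are realizable and $\zeta^*=1/(4p)$, whereas a critic of bounded length has a mean that is polynomial in $p$.

For $|\mu|\le1/2$, let $\mathcal I_\mu$ be the instance whose states are i.i.d. signs with mean $\mu$, with $\phi(s)=s$ and $r=(1+s)/2$. It is realizable and has $t_{\mathrm{mix}}=1$. A critic that guards against misspecification must pay even on these instances.

**Theorem 2.** *Fix $h\in(0,\frac14]$ and an integer $\tau_0\ge2$. Suppose a critic has bias at most $\delta$ on every finite instance with $\lambda\ge3/4$, $t_{\mathrm{mix}}\le2\tau_0$ and $\epsilon_\infty\le h$.*

*(a) If $\delta=0$, then on some $\mathcal I_\mu$ it has infinite variance or infinite expected length.*

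*(b) Let $0<\delta\le h/(512\tau_0)$. If it has expected length at most $n$ and MSE at most $v$ on every $\mathcal I_\mu$, then*
$$
(n+1)\,v\ \ge\ c\log^2\Big(2+\frac{\tau_0}{n+1}\log\frac{h}{\tau_0\delta}\Big).
$$
*Both statements hold already for the estimate $\hat\eta$ of $J$.*

The MLMC estimator of [1, Lemma 5] has bias $\mathcal O(\sqrt{t_{\mathrm{mix}}/T_{\max}})$. On i.i.d. data, its expected length and MSE are each $\mathcal O(\log T_{\max})$. Take $h=1/4$ and $\tau_0=\lceil T_{\max}^{1/4}\rceil$ in (b). As $T_{\max}\to\infty$, every estimator with this bias guarantee and $n\le T_{\max}^{1/8}$ must have $(n+1)v=\Omega(\log^2T_{\max})$. The product of the two logarithms is thus optimal.

Next fix $\lambda\in(0,1]$ and consider all instances, of any feature dimension, satisfying Assumptions 1–2 with $t_{\mathrm{mix}}\le\tau$. Let $v^*(n,\delta,\tau)$ be the infimum of the worst-case MSE over critics with expected length at most $n$ and bias at most $\delta$ on this class.

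**Theorem 3.** *For integers $n\ge\tau\ge4$ and $0<\delta\le2^{-13}$,*
$$
v^*(n,\delta,\tau)=\Theta\Big(\frac\tau n\log^2\Big(2+\frac{\tau\log(1/\delta)}n\Big)\Big),
$$
*with constants depending only on $\lambda$. This remains true if critics also observe states and actions.*

Finally, we return to the actor. Let the action set $\mathcal A$ be finite, let $\|\phi(s,a)\|\le1$, and let $\pi_\theta(a|s)\propto\exp(\theta^\top\phi(s,a))$.

**Corollary 1.** *Suppose that for every $\theta$, the chain of state-action pairs has realizable features and satisfies Assumptions 1–2, with common bounds $\lambda$ and $t_{\mathrm{mix}}$. Starting from $\theta_0=0$, run $\theta_{k+1}=\theta_k+\alpha\hat\zeta_k$ along one trajectory. Here $\hat\zeta_k$ comes from Algorithm 1 with $n=\lceil32\kappa^2\rceil$, and $\alpha=\kappa^{-1}\sqrt{\log|\mathcal A|/K}$. Then, for every $K\ge1$ and every policy $\pi^*$ with a stationary distribution,*
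$$
J^{\pi^*}-\frac1K\sum_{k=0}^{K-1}\mathbb E[J^{\pi_{\theta_k}}]=\mathcal O\Big(\kappa\sqrt{\frac{\log|\mathcal A|}K}\Big).
$$
*The expected number of transitions is $\mathcal O(K\kappa^2t_{\mathrm{mix}}\log(\kappa t_{\mathrm{mix}}))$.*

Square-root rates are known under similar assumptions when rollout lengths are set from the mixing time [20, 21]. In Corollary 1, neither the inputs nor the accuracy depend on it.

## 5 Proof Outline

### 5.1 Error decomposition

Let round $k$ start from $R_{k-1}$ and use $G_k,\bar A_k,\bar b_k$. Let $R_k'$ be the matrix after (1), or $R_{k-1}$ if (1) is skipped. Let $R_k$ be the matrix at the end of the round, with $R_k=0$ if the algorithm stops. All quantities of unplayed rounds are zero.

The vector $\hat\xi+R\xi^*$ equals $\xi^*$ at the start and equals the output at the end. Summing its increments gives
$$
\hat\xi-\xi^*=\sum_{k\ge1}R_{k-1}G_k(\bar b_k-\bar A_k\xi^*)+\sum_{k\ge1}(R_k-R_k')\xi^*.\tag{2}
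$$
Each term of the second sum has mean zero given everything before the coin toss. The first sum is controlled with the following standard estimates.

**Lemma 1.** *Let $f$ take values in a Euclidean space, with stationary mean zero and $\|f\|\le F$. Put $S_i=\sum_{t<i}f(z_t)$. From every initial distribution,*
$$
\|\mathbb Ef(z_t)\|\le2F\,2^{-\lfloor t/t_{\mathrm{mix}}\rfloor},\qquad 
\mathbb E\|S_\ell\|^2\le9F^2t_{\mathrm{mix}}\ell,\qquad 
\Pr\Big(\max_{i\le\ell}\|S_i\|>x\Big)\le\frac{72F^2t_{\mathrm{mix}}\ell}{x^2}.
$$

### 5.2 Analysis of the sequential critic

A failed round can enlarge $R$, but it doubles $\ell$. A successful round can halve $\ell$, but it shrinks $R$ eightfold. In both cases $\|R\|^2/\ell$, which controls the variance of the next round, decreases.

**Lemma 2.** *Let $\ell_1=n$, let $\ell_{k+1}$ be the length set in round $k$ of Algorithm 1, and let $\varrho=625/648$. On every trajectory,*
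$$\max\{\|R_k'\|^2,\|R_k\|^2\}\le\varrho^k\ell_{k+1}/n .$$
*Moreover, with $D=C\kappa^2t_{\mathrm{mix}}$, we have $\mathbb E\ell_k\le n+2D$ and $\mathbb EN=\mathcal O(n+D\log D)$.*

For realizable features, $e(z_t)$ is a martingale difference. Lemma 2 then makes both sums in (2) limits of $L^2$-bounded martingales, which yields Theorem 1.

### 5.3 Analysis of the multi-level critic

**Lemma 3.** *If $\gamma:=4000\kappa^2t_{\mathrm{mix}}\Lambda^2/n\le1/4$, then Algorithm 2 satisfies*
$$
\mathbb EN\le10n,\qquad \|\mathbb E\hat\xi-\xi^*\|\le16\kappa\sigma\,2^{-\lfloor T_{\max}/t_{\mathrm{mix}}\rfloor},\qquad \mathbb E\|\hat\xi-\xi^*\|^2\le16\gamma(\sigma+\|\xi^*\|)^2 .
$$

### 5.4 Lower bound analysis

A hidden state can alter the law of one observation without changing $J$.

**Lemma 4.** *Let $|\mu|\le\frac12$ and $0\le h\le\frac14$. Let $t\ge1$ and $\tau_0\ge2$ be integers, and put $\rho=1-1/\tau_0$. There is a finite instance with $\lambda\ge3/4$, $t_{\mathrm{mix}}\le2\tau_0$, $\epsilon_\infty\le h$ and $J=(1+\mu)/2$ that has the following property. Its successive features are independent signs $Y_1,Y_2,\dots$, its rewards are $(1+Y_u)/2$, and*
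$$\mathbb EY_u=\mu+h\rho^{t-1}\mathbf 1\{u=t\}.$$

A critic with small bias must therefore be nearly uncorrelated with each early observation. The next lemma gives the cost of this requirement.

**Lemma 5.** *Under $\mathbb E_\mu$, let $Y_1,Y_2,\dots$ be i.i.d. signs with mean $\mu$, and put $X_t=(Y_t-\mu)/(1-\mu^2)$. Let $\hat\mu$ be computed at a stopping time $N\ge1$, possibly with independent randomization. Let $L\ge1$ be an integer. Suppose that for all $\mu$ in a subinterval of $[-\frac12,\frac12]$ of length $\Delta>0$,*
$$
\mathbb E_\mu N\le n,\quad \mathbb E_\mu(\hat\mu-\mu)^2\le v,\quad |\mathbb E_\mu\hat\mu-\mu|\le\frac{\Delta}{16L},\quad \max_{t\le L}|\mathbb E_\mu[\hat\mu X_t]|\le\frac1{16L}.
$$
*Then $nv\ge c\Delta^2\log^2(2+L/n)$.*

The proof multiplies the van Trees score by roughly $\log(L/N)$ and subtracts the score of observation $t$ with weight roughly $\log(L/t)$. The result has correlation of order $\log(L/n)$ with the error. Its coefficients depend essentially only on $N/t$, so its second moment stays of order $n$.

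## 6 Conclusions

With realizable features, the bias of an average reward critic can be removed exactly, on one trajectory and without knowing the mixing time. Under misspecification it cannot, and Theorem 3 gives the optimal price of reducing it. That theorem is sharp in $n$, $\delta$ and the mixing time; we do not claim sharpness in $\lambda$. Our critics store $m\times m$ matrices, and we leave open whether the $\mathcal O(m)$ memory of TD suffices for the same guarantees.

## A Proof of Lemma 1

The first bound follows from the standard inequality $\sup_s\|P^t(s,\cdot)-d\|_{\mathrm{TV}}\le2^{-\lfloor t/t_{\mathrm{mix}}\rfloor}$.

Conditioning on the trajectory up to $s_{t+1}$ gives
$$\sum_{u>t}|\mathbb E\langle f(z_t),f(z_u)\rangle|\le2F^2\sum_{i\ge0}2^{-\lfloor i/t_{\mathrm{mix}}\rfloor}=4F^2t_{\mathrm{mix}} .$$
Hence $\mathbb E\|S_\ell\|^2\le\ell F^2(1+8t_{\mathrm{mix}})$, which proves the second bound.

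For the third, put $p=36F^2t_{\mathrm{mix}}\ell/x^2$. We may assume $p<1/2$. From any state, a sum of at most $\ell$ terms exceeds $x/2$ in norm with probability at most $p$. Apply this at the first $i$ with $\|S_i\|>x$. The strong Markov property gives
$$(1-p)\Pr\big(\max_{i\le\ell}\|S_i\|>x\big)\le\Pr(\|S_\ell\|>x/2)\le p. \qquad\blacksquare$$

## B Proof of Lemma 2

**Pathwise bound.** Suppose $G\neq0$ and $i$ transitions are read in Step 2. Since $G\tilde A=I$,
$$
I-G\bar A=\Big(1-\frac i\ell\Big)I-\frac G\ell\sum_t\big(\hat A(z_t)-\tilde A\big).
$$
In a successful round $i=\ell$, so this matrix has norm at most $\frac{2\kappa}{\ell}\cdot\frac{\ell}{16\kappa}=\frac18$. In a failed round, the sum overshoots its threshold by at most $2$. The norm is then at most $1+\frac18+\frac{4\kappa}\ell\le\frac54$. If $G=0$, then $R$ does not change.

Steps 1–4 therefore multiply $\|R\|^2/\ell$ by at most $1/32$ on success and $25/32$ on failure. Step 5 multiplies it by at most $100/81$. The bound follows because $\frac{25}{32}\cdot\frac{100}{81}=\varrho$.

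**Block lengths.** A round succeeds if both of the following hold:

- $\|\tilde A-A\|_F\le1/(32\kappa)$, which also ensures $\|\tilde A^{-1}\|\le2\kappa$.
- Every partial sum of $\hat A(z_t)-A$ over the next $\ell$ transitions has Frobenius norm at most $\ell/(32\kappa)$.

By Lemma 1, the conditional probability of failure is at most $C\kappa^2t_{\mathrm{mix}}/\ell$. The new length is $2\ell$ on failure and at most $\ell/2+\ell_0$ on success. If $K$ is the number of rounds, then for a suitable $D=C\kappa^2t_{\mathrm{mix}}$,
$$
\mathbb E\ell_{k+1}\le\tfrac12\mathbb E\ell_k+D\Pr(K\ge k).
$$
Thus $\mathbb E\ell_k\le n+2D$ and $\sum_k\mathbb E\ell_k\le2n+2D\,\mathbb EK$.

**Number of rounds.** The pathwise bound and Markov's inequality give
$$\Pr(\|R_k'\|>1/n)\le\min\{1,\varrho^kn(n+2D)\}.$$
So the expected number of rounds without a coin toss is $\mathcal O(\log(n+D))$. Each toss stops the algorithm with probability $1/10$, so the expected number of tosses is at most $10$. Hence $\mathbb EK=\mathcal O(\log(n+D))$.

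Finally, $N\le2\sum_k\ell_k$ and $D\log(n+D)\le D\log D+n$. $\blacksquare$

## C Proof of Theorem 1

The bound on $\mathbb EN$ is in Lemma 2. Write the first sum in (2) as $\sum_tW_te(z_t)$. Here $W_t=R_{k-1}G_k/\ell_k$ if transition $t$ is read in Step 2 of round $k$, and $W_t=0$ otherwise. The matrix $W_t$ is determined by earlier transitions and coin tosses.

By Lemma 2, on every trajectory,
$$
\sum_t\|W_t\|^2\le4\kappa^2\sum_{k\le K}\frac{\|R_{k-1}\|^2}{\ell_k}\le\frac{4\kappa^2}{(1-\varrho)n}\le\frac{113\kappa^2}n .
$$
Let $\bar e(s)=\mathbb E[e(z_t)\mid s_t=s]$. We split (2) into three parts.

**Martingale noise.** The sum $\sum_tW_t(e(z_t)-\bar e(s_t))$ is the limit of a martingale with second moment at most $113\kappa^2\sigma^2/n$. It has mean zero and $L^2$ norm at most $11\kappa\sigma/\sqrt n$.

**Coin tosses.** A toss occurs only when $\|R_k'\|\le1/n$. It multiplies $R'_k$ by a variable with mean $1$ and variance $1/9$. At most $10$ tosses are expected. So $\sum_k(R_k-R_k')\xi^*$ is the limit of a martingale with second moment at most $\frac{10}9\|\xi^*\|^2/n^2$, and it has mean zero.

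**Misspecification.** Let $g=V-\phi^\top\zeta^*$. Bellman's equation gives
$$\bar e(s)=\tfrac14\big(g(s)-Pg(s)\big)\begin{bmatrix}1\\ \phi(s)\end{bmatrix},$$
so $\|\bar e(s)\|\le\epsilon_\infty$. By Minkowski's inequality and Lemma 2, the $L^2$ norm of $\sum_tW_t\bar e(s_t)$ is at most
$$
2\kappa\epsilon_\infty\sum_{k\ge0}\big(\mathbb E\|R_k\|^2\big)^{1/2}\le\frac{2\kappa\epsilon_\infty}{1-\sqrt\varrho}\sqrt{1+\frac{2D}n}\le B .
$$
This part vanishes when $\epsilon_{\mathrm{app}}=0$. $\blacksquare$

## D Proof of Lemma 3

A round reads at most $n+2n+\sum_jp_j2^{j+1}n\le5n$ transitions on average, and two rounds are expected. Thus $\mathbb EN\le10n$.

Apply the estimator of Step 3 to a function $f$ as in Lemma 1, and call the result $\bar f$. Condition on the past. Telescoping gives $\mathbb E\bar f=\mathbb Eg^{\Lambda-1}$, so
$$\|\mathbb E\bar f\|\le2F\,2^{-\lfloor T_{\max}/t_{\mathrm{mix}}\rfloor}.\tag{3}$$
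Lemma 1 also gives $\mathbb E\|g^j-g^{j-1}\|^2\le54F^2t_{\mathrm{mix}}/(2^jn)$. Hence
$$
\mathbb E\|\bar f\|^2\le2\mathbb E\|g^0\|^2+2\sum_{j=1}^{\Lambda-1}\frac{\mathbb E\|g^j-g^{j-1}\|^2}{p_j}\le\frac{108F^2t_{\mathrm{mix}}\Lambda^2}n.\tag{4}
$$

The pilot always satisfies $\|I-GA\|\le2\kappa\|\tilde A-A\|$. If $G\ne0$, this follows from $I-GA=G(\tilde A-A)$. If $G=0$, comparing smallest singular values gives $\|\tilde A-A\|>1/(2\kappa)$.

Apply Lemma 1 and (4) with $f=\hat A-A$, and then (4) with $f=e$. Conditionally on the start of round $k$,
$$
\mathbb E\|I-G_k\bar A_k\|^2\le\frac{8\kappa^2t_{\mathrm{mix}}(36+432\Lambda^2)}n\le\gamma,\qquad 
\mathbb E\|G_k(\bar b_k-\bar A_k\xi^*)\|^2\le\gamma\sigma^2 .
$$
It follows that $\mathbb E\|R_k\|^2\le(2\gamma)^k\le2^{-k}$.

Since $R_k-R_k'=\pm R_k'$, the two $k$th terms of (2) have total $L^2$ norm at most $2^{-(k-1)/2}\sqrt\gamma(\sigma+\|\xi^*\|)$. Summing and using $\sum_{k\ge0}2^{-k/2}\le4$ proves the MSE bound.

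The series (2) converges in $L^2$, so we may take expectations term by term. By (3) with $f=e$, the bias is at most
$$\sum_{k\ge0}\mathbb E\|R_k\|\cdot2\kappa\cdot2\sigma\,2^{-\lfloor T_{\max}/t_{\mathrm{mix}}\rfloor}\le16\kappa\sigma\,2^{-\lfloor T_{\max}/t_{\mathrm{mix}}\rfloor}.\qquad\blacksquare$$

## E Proof of Lemma 4

There is one action, and the state is $(i,\chi,y)\in\{1,\dots,t\}\times\{\pm1\}^2$. A move has two steps.

1. If $i<t$, then with probability $\rho$ the pair $(i,\chi)$ becomes $(i+1,\chi)$. In all other cases it *resets* to $(1,\chi')$, where $\chi'$ is a fresh fair sign.
2. Using the new pair, $y$ is drawn with mean $\mu+h\chi\mathbf 1\{i=t\}$.

The feature is $y$ and the reward is $(1+y)/2$. The chain starts from $(i,\chi)=(1,+1)$, with $y$ drawn by the same rule.

The chain is irreducible. From every state, it resets to a common distribution with probability at least $1/\tau_0$. It is therefore aperiodic, and $t_{\mathrm{mix}}\le2\tau_0$ because $\rho^{2\tau_0}\le e^{-2}<1/4$.

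Condition on the path of the counter $i$. Each sign $\chi$ influences at most one observation, and every sign except the first is fair. So the observations are conditionally independent with mean $\mu$, except that $Y_t$ has mean $\mu+h$ if the first $t-1$ moves contain no reset. That event has probability $\rho^{t-1}$. A mixture of two product laws differing in one coordinate is a product law, which gives the stated distribution.

At stationarity the first sign is also fair, so the observations are i.i.d. with mean $\mu$. Hence $J=(1+\mu)/2$, $\zeta^*=1/2$, and Assumption 2 holds with $\lambda=1-\mu^2\ge3/4$. Finally,
$$V(i,\chi,y)=\tfrac12(y-\mu)+\tfrac12h\chi\rho^{t-i}\mathbf 1\{i<t\},$$
so $\epsilon_\infty\le h/2$. $\blacksquare$

## F Proof of Lemma 5

Let $\mu_0$ be the midpoint of the interval. Draw $\mu$ from the density $p(\mu)=\frac2\Delta\cos^2(\pi(\mu-\mu_0)/\Delta)$ on that interval, and let $\mathbb E$ include this draw. Put
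$$X_0=p'(\mu)/p(\mu),\qquad \varepsilon=\hat\mu-\mu,\qquad S=\sum_{t=0}^NX_t .$$
We have $\mathbb EX_0^2=4\pi^2/\Delta^2$. For $t\ge1$, we have $\mathbb E_\mu X_t=0$ and $|X_t|\le2$. Wald's identity shows that $S\in L^2$.

**A localized van Trees identity.** Fix the randomization and a sequence $y_1,\dots,y_k$ on which $N=k$. Then $S$ is the logarithmic derivative in $\mu$ of $p(\mu)\prod_{t\le k}\frac{1+\mu y_t}2$, a function that vanishes at both endpoints. Integrate by parts in $\mu$, sum over such sequences, and average over the randomization. This gives
$$\mathbb E[\varepsilon S\,\mathbf 1\{N=k\}]=\Pr(N=k).\tag{5}$$

**The test variable.** Let $q=\lfloor\log_2L\rfloor$. Put $a_0=q$ and $a_t=(q-\lfloor\log_2t\rfloor)_+$ for $t\ge1$. Then $a_t=0$ for $t>L$, $\sum_{t\ge1}a_t\le2L$ and $a_0\le L/2$. Define
$$Z=\sum_{t=0}^N(1+a_N-a_t)X_t .$$

For $t\ge1$, the variable $\varepsilon\mathbf 1\{N<t\}$ is independent of $X_t$ given $\mu$. Hence $\mathbb E_\mu[\varepsilon X_t\mathbf 1\{t\le N\}]=\mathbb E_\mu[\hat\mu X_t]$. The bias assumption gives $|\mathbb E[\varepsilon X_0]|\le\frac{\Delta}{16L}\cdot\frac{2\pi}\Delta$. Combining these facts with (5),
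$$
\mathbb E[\varepsilon Z]\ge1+\mathbb Ea_N-\frac18-\frac\pi{16}\ge\frac12+(q-\log_2n)_+\ge c\log(2+L/n).\tag{6}
$$
The middle step uses $a_N\ge\max\{0,q-\log_2N\}$ and Jensen's inequality.

**Its second moment.** Let $j_N=\lfloor\log_2N\rfloor$ and $D_j=\sum_{2^j\le t<2^{j+1}}X_t\mathbf 1\{t\le N\}$. For $0\le j\le j_N$, put $w_j=1+j_N-j$. Then
$$|Z|\le(1+j_N)|X_0|+\sum_{j\le j_N}w_j|D_j| .$$
Since $(1+j_N)^2\le CN$, the first term has second moment at most $Cn/\Delta^2$.

For the second term, use Cauchy–Schwarz with $\sum_jw_j^{-2}\le2$, followed by $2xy\le x^2+y^2$:
$$
\Big(\sum_{j\le j_N}w_j|D_j|\Big)^2\le2\sum_{j\le j_N}w_j^4D_j^2\le\sum_{j\le j_N}2^jw_j^8+\sum_{j\ge0}2^{-j}D_j^4 .
$$
The first sum on the right is at most $N\sum_{i\ge0}2^{-i}(1+i)^8=CN$.

The variable $D_j$ vanishes unless $N\ge2^j$, an event determined before block $j$ begins. Given that past, $D_j$ is a sum of $2^j$ martingale differences bounded by $2$. Azuma's inequality gives $\mathbb ED_j^4\le C4^j\Pr(N\ge2^j)$. So the second sum has expectation at most $C\sum_j2^j\Pr(N\ge2^j)\le2Cn$.

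Thus $\mathbb EZ^2\le Cn/\Delta^2$. Applying Cauchy–Schwarz to (6) completes the proof. $\blacksquare$

## G Proof of Theorem 2

Put $\hat\mu=2\hat\eta-1$. A critic that reads $N$ transitions uses $N+1$ signs. The law in Lemma 4 has density $1+h\rho^{t-1}X_t$ with respect to the i.i.d. law. Under both laws, the mean of $\hat\mu$ is within $2\delta$ of $\mu$. Hence
$$
|\mathbb E_\mu\hat\mu-\mu|\le2\delta,\qquad|\mathbb E_\mu[\hat\mu X_t]|\le\frac{4\delta}{h\rho^{t-1}}\quad\text{for all }t\ge1.\tag{7}
$$

**(a)** Suppose $\mathbb E_\mu[N+\hat\mu^2]$ is finite for all $|\mu|\le1/2$. Splitting over the values of $N$ writes it as a sum of nonnegative polynomials in $\mu$, so it is lower semicontinuous. By Baire's theorem, it is bounded on some interval of positive length. By (7) with $\delta=0$, Lemma 5 applies on this interval for every $L$. Letting $L\to\infty$ gives a contradiction.

**(b)** Put
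$$x=\tau_0\delta/h\le1/512,\qquad k_0=\lfloor\log_8(1/(64x))\rfloor,\qquad L=\tau_0k_0 .$$
Then $k_0\ge1$ and $k_0\ge c\log(1/x)$. Since $\rho^{\tau_0}\ge1/4$, both bounds in (7) are at most $\beta:=4^{k_0+1}\delta/h$ for $t\le L$. Moreover,
$$\beta L=4^{k_0+1}k_0x\le4\cdot8^{k_0}x\le1/16 .$$
Apply Lemma 5 with $\Delta=1$, expected length $n+1$ and MSE $4v$. $\blacksquare$

## H Proof of Theorem 3

**Upper bound.** Constants here may depend on $\lambda$. The bias bound in Lemma 3 is at most $\delta$ once $T_{\max}\ge C\tau\log(1/\delta)$. Let $\Lambda$ be the least positive integer with $2^{\Lambda-1}n/20\ge C\tau\log(1/\delta)$. Then $\Lambda=\mathcal O(\log(2+\tau\log(1/\delta)/n))$. Set
$$n_1=\max\{\lceil n/20\rceil,\lceil16000\kappa^2\tau\Lambda^2\rceil\},\qquad p=\min\{1,n/(10n_1)\}.$$
With probability $p$, run Algorithm 2 with inputs $(n_1,\Lambda)$ and divide its output by $p$. Otherwise output $0$ without reading any transitions.

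By Lemma 3, the expected length is at most $n$, the bias is at most $\delta$, and the MSE is
$$\mathcal O\Big(\frac{\tau\Lambda^2}{pn_1}+\frac{1-p}p\Big).$$
We have $pn_1\ge n/20$. If $p<1$, then $n_1$ equals the second term of its maximum, so $1/p=\mathcal O(\tau\Lambda^2/n)$. In both cases the MSE is $\mathcal O(\tau\Lambda^2/n)$.

**Lower bound.** We first treat critics that see only features and rewards, for any $\delta\le2^{-12}$. Take the chains of Lemma 4 with $\tau_0=2$ and $h\in\{0,\frac14\}$, and make two changes.

- At each time, the chain makes a move with probability $4/\tau$ and otherwise stays where it is.
- The feature is an additional state coordinate, redrawn as an independent fair sign at each time.

A reset now has probability at least $2/\tau$, so $t_{\mathrm{mix}}\le\tau$. Assumption 2 holds with $\lambda=1$, and $J$ is unchanged.

Treat the move times and features as independent randomization. A critic with MSE $v$ then becomes a sequential estimator based on $Y_1,Y_2,\dots$. By Wald's identity, it uses at most $1+4n/\tau\le5n/\tau$ signs on average. Inequalities (7) hold with $\rho=1/2$ and $h=1/4$. As in Appendix G(b), Lemma 5 applies with some $L\ge c\log(1/\delta)$. It gives
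$$\frac{5n}\tau\cdot4v\ge c\log^2\Big(2+\frac{L\tau}{5n}\Big),$$
which is the claimed bound.

**Visible states.** Now let the critic observe states, with $\delta\le2^{-13}$ and MSE at most $v\in(0,\infty)$. The argument above, at bias $2\delta$, uses only finitely many state-space sizes. Let $M$ be a common multiple of them.

Append to each state a uniform tag, redrawn at every time, so that each instance has $M$ states. Name these states by a uniformly random bijection onto $\{1,\dots,M\}$. Every resulting instance remains in the class and has the same $J$.

Fix $N_0$, and let $E$ be the event that the first $N_0+1$ tags are distinct. This event is independent of the original chain, and $\Pr(E)\to1$ as $M\to\infty$. Given $E$, the observed names form a uniform sample without replacement, independent of the original chain.

A critic that sees only features and rewards can therefore simulate the given critic, conditioned on $E$, for $N_0$ transitions. Let it output $\hat\eta=0$ if the simulation has not stopped. Since $\Pr(N>N_0)\le n/N_0$, Cauchy–Schwarz bounds the bias, MSE and expected length of this estimate of $J$ by
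$$
\frac{\delta+\sqrt{v(\Pr(E^c)+n/N_0)}+n/N_0}{\Pr(E)},\qquad\frac{v+n/N_0}{\Pr(E)},\qquad\frac n{\Pr(E)} .
$$
For $N_0$ and then $M$ large, these are at most $2\delta$, $2v$ and $2n$, uniformly over the instances used. The previous lower bound applies and changes only by constants. $\blacksquare$

## I Proof of Corollary 1

We use the standard potential argument, as in [1, Lemma 1]. Write $\pi_k=\pi_{\theta_k}$. Hoeffding's lemma gives
$$
\log\frac{\pi_{k+1}(a|s)}{\pi_k(a|s)}\ge\alpha\,\hat\zeta_k^\top\big(\phi(s,a)-\mathbb E_{a'\sim\pi_k(\cdot|s)}\phi(s,a')\big)-\frac{\alpha^2}2\|\hat\zeta_k\|^2 .
$$
Theorem 1 holds from any starting pair, so it applies conditionally on the history before epoch $k$. The value function of the state-action chain is $Q^{\pi_k}$. Hence the first term on the right has conditional mean exactly $\alpha$ times the advantage of $\pi_k$ at $(s,a)$. Also $\mathbb E\|\hat\zeta_k\|^2\le C\kappa^2$, because $\sigma\le2\kappa$ and $n\ge32\kappa^2$.

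Under the stationary law of $\pi^*$, the advantage has mean $J^{\pi^*}-J^{\pi_k}$, by Bellman's equation. Average the inequality under that law and sum over $k$. The left side telescopes to at most $\log|\mathcal A|$, so
$$
J^{\pi^*}-\frac1K\sum_{k<K}\mathbb E[J^{\pi_k}]\le\frac{\log|\mathcal A|}{\alpha K}+C\alpha\kappa^2 .
$$
Substituting $\alpha$ proves the error bound. The number of transitions follows from Theorem 1. $\blacksquare$
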